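# A short proof of strong convergence of an inertial algorithm for split equality problems, with corrected hypotheses

Claude

*Autonomous unpublished manuscript*

*Abstract.* Jolaoso and Mewomo stated a strong convergence theorem for an inertial algorithm that solves split equalities of equilibrium, monotone inclusion and fixed point problems in real Hilbert spaces. We give a short, self-contained proof based on one descent inequality, one scalar recursion and one subsequence. The printed statement is false without some corrections. The parameters of the forward steps must stay uniformly below twice the smaller of the two inverse strong monotonicity constants, the step sizes must not approach the ends of their interval too quickly, and the two variational inequalities describing the limit must be added together. We prove the corrected theorem for the original classes of operators, allowing unbounded step sizes, and give a counterexample for each correction.

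*Keywords:* split equality; generalized mixed equilibrium problem; variational inclusion; quasi-nonexpansive mapping; viscosity approximation; inertial algorithm

*Classification:* 47H05, 47H09, 47J25

## 1. Introduction

Consider bounded linear operators $A\colon H_1\to H_3$ and $B\colon H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split equality problem of A. Moudafi [9] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

Methods for (1.1) usually contain a gradient step for $\frac12\|Ax-By\|^2$. G. López et al. [7] and J. Zhao [14] showed how to choose steps of this kind without knowing the operator norms. Here $C$ and $Q$ are replaced by intersections of fixed point sets with the solution sets of the problems recalled below.

**Definition 1.1.** A mapping $T$ in a real Hilbert space $H$ is

- (a) quasi-nonexpansive if its fixed point set $\operatorname{Fix}T$ is nonempty and $\|Tx-p\|\le\|x-p\|$ for all $x$ and all $p\in\operatorname{Fix}T$;
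- (b) $\mu$-inverse strongly monotone ($\mu$-ism), where $\mu>0$, if $\langle Tx-Ty,x-y\rangle\ge\mu\|Tx-Ty\|^2$ for all $x,y$ in its domain.

A possibly set-valued operator $M$ is demiclosed if $v_n\in Mu_n$, $u_n\rightharpoonup p$ and $v_n\to v$ imply $v\in Mp$. It is demiclosed at $0$ if this holds for $v=0$. The arrows $\rightharpoonup$ and $\to$ stand for weak and strong convergence.

**1.1 Generalized mixed equilibrium problems and variational inequalities.** Let $U$ be proper, convex and lower semicontinuous, and let $F\colon C\times C\to\mathbb R$ satisfy, for all $x,y\in C$:

- (L1) $F(x,x)=0$;
- (L2) $F(x,y)+F(y,x)\le0$;
- (L3) $\limsup_{t\downarrow0}F(ty+(1-t)x,y)\le F(x,y)$;
- (L4) $F(x,\cdot)$ is convex and lower semicontinuous.

Given a mapping $\phi$, we write $\operatorname{GMEP}(F,U,\phi)$ for the set of $x\in C\cap\operatorname{dom}U$ such that

$$F(x,y)+\langle\phi x,y-x\rangle+U(y)-U(x)\ge0,\qquad\forall y\in C.$$

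The choice $\phi=0$, $U=0$ gives the equilibrium problem of E. Blum and W. Oettli [4]. The choice $F=0$, $U=0$ gives a variational inequality.

**1.2 Monotone variational inclusion problems.** For an ism mapping $f$ and a maximal monotone operator $M$, one seeks a point of $(f+M)^{-1}0$. The usual tool is the forward-backward mapping $J^M_\lambda(I-\lambda f)$, where $J_\lambda^M=(I+\lambda M)^{-1}$.

R. Shukla and R. Pant [11] applied Moudafi's viscosity method [8] to split equalities of equilibrium and fixed point problems. L. O. Jolaoso and O. T. Mewomo [6] added inclusions, countable families of mappings and an inertial term. Their main result, [6, Theorem 3.7], asserts strong convergence of the resulting scheme, which is Algorithm 3.1 below. Its proof runs through formulas (3.4)–(3.58) of [6]. It also relies on quoted results about equilibrium resolvents, sums of maximal monotone operators and real sequences.

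We know of no other proof of that theorem, but there are shorter arguments for related schemes. K. Aoyama and F. Kohsaka [2], and S. Saejung and K. Wongchan [10], proved general theorems for strongly quasi-nonexpansive sequences of mappings. The shortest argument known to us, and the closest to ours, is that of E. Sulaver [12, Lemmas 2.1–2.3 and Theorem 4.1]. It treats a non-inertial split scheme whose step sizes are bounded in terms of $\|A\|$. It uses equilibrium resolvents and the closedness and convexity of the solution sets. These approaches require that a step which barely reduces the distance to a solution also barely moves the point. The gradient step of [6] lacks this property, see Example 4.3.

The contribution of this paper is as follows.

- We give a short proof of the theorem of [6], with the corrected parameter conditions of Assumption 3.2 and the corrected description (3.10) of the limit. A single computation handles both the inclusion step and the equilibrium step. By working with the closed convex hull of the solution set, we never have to show that a solution set is closed or convex. By carrying half of the gain of each gradient step back to the preceding iteration, we never have to estimate the length of that step. There is no case distinction. Beyond elementary Hilbert space theory, only Banach's contraction principle is used.
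- We show that the corrections cannot be omitted. They impose nothing that the argument in [6] does not already use, see Remark 3.3.

Several ingredients are borrowed. Passing from a bifunction to a monotone operator is the approach of K. Aoyama, Y. Kimura and W. Takahashi [1]. The product space and the forward-backward estimates are standard, see [3]. The scalar recursion is solved as in the lemma of H.-K. Xu [13]. The viscosity estimate, and the device of dividing the residuals by the viscosity weight, appear in [12], as do ratio conditions similar to our (C5). Variants of that device are older in the literature on split problems.

## 2. Preliminaries

Both lemmas of this section are essentially known. We prove them so that nothing is left to a citation. Note first that a maximal monotone operator $M$ is demiclosed: pass to the limit in $\langle u_n-u',v_n-v'\rangle\ge0$, where $v'\in Mu'$, and use maximality.

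**Lemma 2.1** (cf. [1]). *Let $F$ and $U$ be as in Subsection 1.1, and let $D=C\cap\operatorname{dom}U$. Put*

$$N_{F,U}\,u=\{v: F(u,w)+U(w)-U(u)\ge\langle v,w-u\rangle\ \ \forall w\in D\}$$

*for $u\in D$, and $N_{F,U}\,u=\emptyset$ otherwise. Then $N_{F,U}$ is monotone and demiclosed.*

PROOF: Monotonicity follows by adding two defining inequalities and using (L2). For demiclosedness we use Minty's argument. Let $v_n\in N_{F,U}u_n$, $u_n\rightharpoonup p$ and $v_n\to v$. Then $p\in C$, and (L2) gives

$$F(w,u_n)+U(u_n)\le U(w)+\langle v_n,u_n-w\rangle,\qquad w\in D.$$

Put $\Psi(a,b)=F(a,b)+U(b)-U(a)-\langle v,b-a\rangle$. Since $F(w,\cdot)+U$ is weakly lower semicontinuous on $C$, we obtain $p\in D$ and $\Psi(w,p)\le0$ for all $w\in D$. For $w\in D$ and $w_t=tw+(1-t)p$ with $0<t<1$, convexity yields

$$0=\Psi(w_t,w_t)\le t\Psi(w_t,w)+(1-t)\Psi(w_t,p)\le t\Psi(w_t,w).$$

Divide by $t$ and let $t\downarrow0$. By (L3) and the lower semicontinuity of $U$, we get $\Psi(p,w)\ge0$. Thus $v\in N_{F,U}\,p$. $\square$

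By definition, $\operatorname{GMEP}(F,U,\phi)=(\phi+N_{F,U})^{-1}0$.

**Lemma 2.2.** *Let $M$ be monotone and demiclosed, let $f$ be $\mu$-ism on a set containing $\operatorname{dom}M$, and let $0\in fz+Mz$. Suppose that $t_n>0$ and*

$$\frac{a_n-b_n}{t_n}-fa_n\in Mb_n .$$

*Then:*

- (i) $\|b_n-z\|^2\le\|a_n-z\|^2-\big(1-\frac{t_n}{2\mu}\big)\|a_n-b_n\|^2$;
- (ii) *if $\inf t_n>0$, $a_n-b_n\to0$ and $b_n\rightharpoonup p$, then $0\in fp+Mp$.*

PROOF: Write $d_n=a_n-b_n$ and $e_n=fa_n-fz$. Since $M$ is monotone and $f$ is $\mu$-ism,

$$\frac{\langle d_n,b_n-z\rangle}{t_n}\ge\langle e_n,b_n-z\rangle\ge\mu\|e_n\|^2-\langle e_n,d_n\rangle=\mu\Big\|e_n-\frac{d_n}{2\mu}\Big\|^2-\frac{\|d_n\|^2}{4\mu}. \tag{2.1}$$

Inserting this in $\|a_n-z\|^2-\|b_n-z\|^2=\|d_n\|^2+2\langle d_n,b_n-z\rangle$ gives (i).

In (ii), the left side of (2.1) tends to $0$, so $fa_n\to fz$. Demiclosedness gives $-fz\in Mp$. Finally, $\mu\|fa_n-fp\|^2\le\langle fa_n-fp,a_n-p\rangle\to0$, because the first factor converges strongly and the second converges weakly to $0$. Hence $fp=fz$. $\square$

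## 3. Main results

The data are those of [6].

- (a) The spaces $H_1,H_2,H_3$, the sets $C,Q$ and the operators $A,B$ are as in (1.1).
- (b) The bifunctions $F$ on $C\times C$ and $G$ on $Q\times Q$ satisfy (L1)–(L4). The functions $U_l\colon H_l\to(-\infty,\infty]$, $l=1,2$, are proper, convex and lower semicontinuous. The mappings $\phi$ and $\varphi$ are $\eta_1$-ism and $\eta_2$-ism. They are defined on $C$ and $Q$, respectively, and wherever the algorithm evaluates them.
- (c) On $H_l$, $l=1,2$, the mapping $f_l$ is $\mu_l$-ism, $M_l$ is maximal monotone, and $h_l$ is a contraction with constant $k_l\in(0,1)$.
- (d) The mappings $S_i\colon H_1\to H_1$ and $T_j\colon H_2\to H_2$, $i,j\ge1$, are quasi-nonexpansive, and $I-S_i$, $I-T_j$ are demiclosed at $0$. We set $S_0=I$ and $T_0=I$.
- (e) The set $\Gamma$ of all $(x,y)$ satisfying $Ax=By$ and
$$x\in\operatorname{GMEP}(F,U_1,\phi)\cap(f_1+M_1)^{-1}0\cap\bigcap_i\operatorname{Fix}S_i,$$
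$$y\in\operatorname{GMEP}(G,U_2,\varphi)\cap(f_2+M_2)^{-1}0\cap\bigcap_j\operatorname{Fix}T_j$$
is nonempty.

**Algorithm 3.1** ([6]). Fix $\lambda,\theta>0$ and sequences $\xi_n\in(0,1)$, $\omega_n\in[0,1)$, $r_n>0$, $\beta_{n,i}\ge0$, $\delta_{n,j}\ge0$. Starting from $x_0,x_1\in H_1$ and $y_0,y_1\in H_2$, for $n\ge1$ put

$$\begin{aligned}
(\bar x_n,\bar y_n)&=(x_n,y_n)+\alpha_n(x_n-x_{n-1},y_n-y_{n-1}),\\
w_n&=J^{M_1}_\lambda(I-\lambda f_1)\big(\bar x_n-\gamma_nA^*(A\bar x_n-B\bar y_n)\big),\\
z_n&=J^{M_2}_\lambda(I-\lambda f_2)\big(\bar y_n+\gamma_nB^*(A\bar x_n-B\bar y_n)\big).
\end{aligned}$$

Take $u_n\in C\cap\operatorname{dom}U_1$ and $v_n\in Q\cap\operatorname{dom}U_2$ such that, for all $w\in C$ and $z\in Q$,

$$\begin{aligned}
F(u_n,w)+\langle\phi w_n,w-u_n\rangle+U_1(w)-U_1(u_n)+\tfrac1{r_n}\langle w-u_n,u_n-w_n\rangle&\ge0,\\
G(v_n,z)+\langle\varphi z_n,z-v_n\rangle+U_2(z)-U_2(v_n)+\tfrac1{r_n}\langle z-v_n,v_n-z_n\rangle&\ge0.
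\end{aligned}\tag{3.1}$$

With $\bar u_n=\sum_{i\ge0}\beta_{n,i}S_iu_n$ and $\bar v_n=\sum_{j\ge0}\delta_{n,j}T_jv_n$, set

$$x_{n+1}=\xi_nh_1(x_n)+(1-\xi_n)\bar u_n,\qquad y_{n+1}=\xi_nh_2(y_n)+(1-\xi_n)\bar v_n.$$

Here $\alpha_n=\omega_n/(\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|)$, or $\alpha_n=\theta$ if the denominator vanishes. For $n\in\Omega:=\{n:A\bar x_n\ne B\bar y_n\}$, the step size satisfies

$$0<\gamma_n<\tau_n:=\frac{2\|A\bar x_n-B\bar y_n\|^2}{\|A^*(A\bar x_n-B\bar y_n)\|^2+\|B^*(A\bar x_n-B\bar y_n)\|^2}.$$

For $n\notin\Omega$, any $\gamma_n\ge0$ is allowed.

Our results hold for any sequences satisfying these relations. The solvability of (3.1) belongs to the theory of equilibrium resolvents, see [4], [5], and plays no part in the convergence proof.

Put $\kappa_n=\gamma_n(\tau_n-\gamma_n)$ for $n\in\Omega$, and $\kappa_n=1$ otherwise.

**Assumption 3.2.** With $\mu=\min\{\mu_1,\mu_2\}$ and $\eta=\min\{\eta_1,\eta_2\}$, we require:

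- (C1) $\xi_n\to0$ and $\sum_n\xi_n=\infty$;
- (C2) $\omega_n/\xi_n\to0$;
- (C3) $\sum_{i\ge0}\beta_{n,i}=\sum_{j\ge0}\delta_{n,j}=1$, and $\liminf_n\beta_{n,i}>0$, $\liminf_n\delta_{n,j}>0$ for each $i,j\ge0$;
- (C4) $\lambda<2\mu$ and $0<\liminf r_n\le\limsup r_n<2\eta$;
- (C5) $\xi_n/\kappa_{n+1}\to0$.

**Remark 3.3.** Conditions (C1)–(C3) are those of [6], except that we also admit rows with infinitely many nonzero weights. The other differences are these.

1. In [6], $\mu$ and $\eta$ are maxima, and only $\liminf r_n$ is bounded above. The argument there uses the bounds in both components and for all large $n$, see [6, (3.7), (3.15), (3.40)]. Example 4.2 shows that the printed conditions do not suffice.
2. No condition like (C5) is stated in [6], but the passage from (3.29) to (3.30) there uses $\varepsilon\le\gamma_n\le\tau_n-\varepsilon$ for some $\varepsilon>0$. This gives $\inf\kappa_n>0$, so (C5) is weaker. Condition (C5) involves no operator norm, and Example 4.1 shows that it cannot be dropped.
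3. Formula (3.1) of [6] has $U_1(w_n)$ and $U_2(z_n)$ in place of $U_1(u_n)$ and $U_2(v_n)$. These are misprints, as the proof there shows.

From now on, (a)–(e) and Assumption 3.2 are in force. We work in $H=H_1\times H_2$ and write

$$\mathbf x_n=(x_n,y_n),\quad\bar{\mathbf x}_n=(\bar x_n,\bar y_n),\quad\mathbf w_n=(w_n,z_n),\quad\mathbf u_n=(u_n,v_n),\quad\bar{\mathbf u}_n=(\bar u_n,\bar v_n).$$

The mapping $f=f_1\times f_2$ is $\mu$-ism, $\Phi=\phi\times\varphi$ is $\eta$-ism, and $h=h_1\times h_2$ is a contraction with constant $k=\max\{k_1,k_2\}$. The operators $M=M_1\times M_2$ and $N=N_{F,U_1}\times N_{G,U_2}$ are monotone and demiclosed. Put

$$L(x,y)=Ax-By,\qquad\mathbf g_n=L^*L\bar{\mathbf x}_n,\qquad\mathbf s_n=\bar{\mathbf x}_n-\gamma_n\mathbf g_n.$$

For $n\in\Omega$ we have $\langle\mathbf g_n,\bar{\mathbf x}_n\rangle=\|L\bar{\mathbf x}_n\|^2>0$, so $\tau_n=2\|L\bar{\mathbf x}_n\|^2/\|\mathbf g_n\|^2$ is well defined. The algorithm gives $\|\bar{\mathbf x}_n-\mathbf x_n\|\le\omega_n$ and

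$$\frac{\mathbf s_n-\mathbf w_n}{\lambda}-f\mathbf s_n\in M\mathbf w_n,\qquad\frac{\mathbf w_n-\mathbf u_n}{r_n}-\Phi\mathbf w_n\in N\mathbf u_n, \tag{3.2}$$

$$\mathbf x_{n+1}=\xi_nh(\mathbf x_n)+(1-\xi_n)\bar{\mathbf u}_n. \tag{3.3}$$

After discarding finitely many indices, we may assume that $\omega_n\le\xi_n\le\frac12$, and that $1-\frac\lambda{2\mu}\ge\nu$ and $1-\frac{r_n}{2\eta}\ge\nu$ for a constant $\nu>0$. Define the nonnegative residuals $\ell_n=\kappa_n\|\mathbf g_n\|^2$ and

$$R_n=\nu\|\mathbf s_n-\mathbf w_n\|^2+\nu\|\mathbf w_n-\mathbf u_n\|^2+\sum_{i\ge0}\beta_{n,i}\|S_iu_n-\bar u_n\|^2+\sum_{j\ge0}\delta_{n,j}\|T_jv_n-\bar v_n\|^2 .$$

Let $K$ be the closed convex hull of $\Gamma$, let $P_K$ be the metric projection onto $K$, and let $\mathbf p^*$ be the fixed point of the contraction $P_Kh$. With $\mathbf d=h(\mathbf p^*)-\mathbf p^*$, we have

$$\langle\mathbf d,\mathbf p-\mathbf p^*\rangle\le0,\qquad\forall\,\mathbf p\in K. \tag{3.4}$$

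That $\mathbf p^*$ lies in $\Gamma$ will come out at the end.

**Lemma 3.4.** *For every $\mathbf p\in K$,*

$$\ell_n+R_n\le\|\bar{\mathbf x}_n-\mathbf p\|^2-\|\bar{\mathbf u}_n-\mathbf p\|^2. \tag{3.5}$$

*The sequences $\{\mathbf x_n\}$ and $\{\bar{\mathbf u}_n\}$ are bounded.*

PROOF: The right side of (3.5) is a continuous affine function of $\mathbf p$, so it suffices to take $\mathbf p=(p,q)\in\Gamma$. Since $L\mathbf p=0$,

$$\|\mathbf s_n-\mathbf p\|^2=\|\bar{\mathbf x}_n-\mathbf p\|^2-2\gamma_n\|L\bar{\mathbf x}_n\|^2+\gamma_n^2\|\mathbf g_n\|^2=\|\bar{\mathbf x}_n-\mathbf p\|^2-\ell_n.$$

Lemma 2.2 (i), applied to both inclusions in (3.2), gives

$$\|\mathbf u_n-\mathbf p\|^2\le\|\mathbf s_n-\mathbf p\|^2-\nu\|\mathbf s_n-\mathbf w_n\|^2-\nu\|\mathbf w_n-\mathbf u_n\|^2.$$

Since $\|S_iu_n-p\|\le\|u_n-p\|$ for all $i$, the series defining $\bar u_n$ converges. Expanding squares around the mean $\bar u_n$ gives

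$$\|\bar u_n-p\|^2+\sum_{i\ge0}\beta_{n,i}\|S_iu_n-\bar u_n\|^2=\sum_{i\ge0}\beta_{n,i}\|S_iu_n-p\|^2\le\|u_n-p\|^2,$$

and likewise for $\bar v_n$ and $q$. These four relations add up to (3.5).

In particular, $\|\bar{\mathbf u}_n-\mathbf p^*\|\le\|\mathbf x_n-\mathbf p^*\|+\xi_n$. Hence (3.3) yields

$$\|\mathbf x_{n+1}-\mathbf p^*\|\le\big(1-(1-k)\xi_n\big)\|\mathbf x_n-\mathbf p^*\|+\xi_n(\|\mathbf d\|+1)\le\max\Big\{\|\mathbf x_n-\mathbf p^*\|,\frac{\|\mathbf d\|+1}{1-k}\Big\},$$

and boundedness follows by induction. $\square$

Put $\varrho_n=\|\mathbf x_n-\mathbf p^*\|^2$ and $\varepsilon_n=2\omega_n\sqrt{\varrho_n}+\omega_n^2$. Then $\varepsilon_n/\xi_n\to0$ by (C2), and (3.5) implies

$$\|\bar{\mathbf u}_n-\mathbf p^*\|^2+\ell_n+R_n\le\varrho_n+\varepsilon_n. \tag{3.6}$$

We follow the quantity $E_n=\varrho_n-\frac12\ell_n$ rather than $\varrho_n$. This pairs $R_n$ with $\ell_{n+1}$, and both of these residuals carry information about the same point $\mathbf x_{n+1}$.

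**Lemma 3.5.** *With $c=1-k^2$, we have*

$$E_n\ge\tfrac12(\varrho_n-\varepsilon_n),\qquad E_{n+1}\le(1-c\xi_n)E_n+\xi_n\sigma_n, \tag{3.7}$$

*where*

$$\sigma_n=2\langle\mathbf d,\mathbf x_{n+1}-\mathbf p^*\rangle+\frac{\varepsilon_n}{\xi_n}-\frac{R_n+\ell_{n+1}}{2\xi_n}. \tag{3.8}$$

PROOF: The first inequality holds because $\ell_n\le\varrho_n+\varepsilon_n$ by (3.6). For the second, write

$$\mathbf x_{n+1}-\mathbf p^*=\big[\xi_n(h(\mathbf x_n)-h(\mathbf p^*))+(1-\xi_n)(\bar{\mathbf u}_n-\mathbf p^*)\big]+\xi_n\mathbf d.$$

Apply $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ and the convexity of the squared norm, and then use (3.6) and $\xi_n\le\frac12$:

$$\begin{aligned}
\varrho_{n+1}&\le\xi_nk^2\varrho_n+(1-\xi_n)\|\bar{\mathbf u}_n-\mathbf p^*\|^2+2\xi_n\langle\mathbf d,\mathbf x_{n+1}-\mathbf p^*\rangle\\
&\le(1-c\xi_n)\varrho_n-\tfrac12\ell_n-\tfrac12R_n+\varepsilon_n+2\xi_n\langle\mathbf d,\mathbf x_{n+1}-\mathbf p^*\rangle.
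\end{aligned}$$

Now subtract $\frac12\ell_{n+1}$ and note that $(1-c\xi_n)\varrho_n-\frac12\ell_n\le(1-c\xi_n)E_n$. $\square$

**Lemma 3.6.** *If $R_n+\ell_{n+1}=O(\xi_n)$ and $\mathbf x_{n+1}\rightharpoonup\mathbf p$ along a subsequence, then $\mathbf p\in\Gamma$.*

PROOF: All limits are taken along the subsequence. By (C5), $\|\mathbf g_{n+1}\|^2=\ell_{n+1}/\kappa_{n+1}\to0$. Since $\bar{\mathbf x}_{n+1}\rightharpoonup\mathbf p$, we get $L^*L\mathbf p=0$, and so $L\mathbf p=0$.

Next, $R_n\to0$ and (C3) give $S_iu_n-\bar u_n\to0$ and $T_jv_n-\bar v_n\to0$ for each $i,j\ge0$. The case $i=j=0$ says that $\mathbf u_n-\bar{\mathbf u}_n\to0$. Also $\mathbf s_n-\mathbf w_n\to0$ and $\mathbf w_n-\mathbf u_n\to0$, while $\bar{\mathbf u}_n-\mathbf x_{n+1}\to0$ by (3.3) and boundedness. Thus $\mathbf w_n$ and $\mathbf u_n$ converge weakly to $\mathbf p=(p,q)$.

Since $S_iu_n-u_n\to0$ and $T_jv_n-v_n\to0$, assumption (d) gives $S_ip=p$ and $T_jq=q$ for all $i,j$. Lemma 2.2 (ii), applied to (3.2) with any point of $\Gamma$ as $z$, gives $0\in f\mathbf p+M\mathbf p$ and $0\in\Phi\mathbf p+N\mathbf p$. Hence $\mathbf p\in\Gamma$. $\square$

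In [6] the limit $(p^*,q^*)\in\Gamma$ is described by the pair of inequalities

$$\langle(I-h_1)p^*,p-p^*\rangle\ge0,\qquad\langle(I-h_2)q^*,q-q^*\rangle\ge0,\qquad\forall(p,q)\in\Gamma. \tag{3.9}$$

The proof there starts from a solution of (3.9), but there may be none, see Example 4.1.

**Theorem 3.7.** *Assume (a)–(e) and (C1)–(C5). Then every sequence $\{(x_n,y_n)\}$ produced by Algorithm 3.1 converges in norm to the unique point $(p^*,q^*)\in\Gamma$ satisfying*

$$\langle(I-h_1)p^*,p-p^*\rangle+\langle(I-h_2)q^*,q-q^*\rangle\ge0,\qquad\forall(p,q)\in\Gamma. \tag{3.10}$$

*If (3.9) has a solution in $\Gamma$, then the limit is that solution.*

PROOF: Let $\sigma=\limsup\sigma_n$. By Lemma 3.4 and (3.8), $\sigma<\infty$. For any real $b>\sigma/c$, (3.7) gives

$$E_{n+1}-b\le(1-c\xi_n)(E_n-b)$$

for all large $n$. The factors are positive and their product tends to $0$ by (C1), so $\limsup E_n\le b$. Together with the first inequality in (3.7), this shows that

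$$0\le\frac c2\limsup_{n\to\infty}\varrho_n\le\sigma. \tag{3.11}$$

In particular, $\sigma$ is finite. Choose a subsequence along which $\sigma_n\to\sigma$ and $\mathbf x_{n+1}$ converges weakly, say to $\mathbf p$. The first two terms in (3.8) are bounded, so $R_n+\ell_{n+1}=O(\xi_n)$ along this subsequence. Lemma 3.6 gives $\mathbf p\in\Gamma$. Therefore, by (3.8) and (3.4),

$$\sigma\le2\langle\mathbf d,\mathbf p-\mathbf p^*\rangle\le0.$$

Now (3.11) gives $\mathbf x_n\to\mathbf p^*$. Consequently $\mathbf p^*=\mathbf p\in\Gamma$, and (3.4) gives (3.10).

If $\mathbf p'\in\Gamma$ also solves (3.10), test each inequality at the other solution and add. This gives $(1-k)\|\mathbf p^*-\mathbf p'\|^2\le0$, which proves uniqueness. The last assertion follows because (3.9) implies (3.10). $\square$

**Remark 3.8.** In some places, including Step 3 of the proof of its Lemma 3.6, the paper [6] uses $\phi u_n$ and $\varphi v_n$ in (3.1) instead of $\phi w_n$ and $\varphi z_n$. Theorem 3.7 covers this reading too. Replace $F(u,w)$ by $F(u,w)+\langle\phi u,w-u\rangle$, which still satisfies (L1)–(L4), treat $G$ in the same way, and take $\Phi=0$. The zero mapping is $\eta$-ism for every $\eta$, so Lemma 2.2 (i) holds for it with coefficient $1$. In this reading, $r_n$ need only satisfy $\liminf r_n>0$.

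## 4. Examples

The examples are not used in the proof. The first two justify the corrections. In both, $H_1=H_2=H_3=C=Q=\mathbb R$, the data $F,G,U_l,M_l$ vanish, $S_i=T_j=I$ and $\omega_n=0$. Unless stated otherwise, $f_l=\phi=\varphi=0$, $\mu_l=\eta_l=\lambda=r_n=1$ and $\xi_n=1/(n+1)$. With any admissible weights, all hypotheses printed in [6] hold.

**Example 4.1** (the step size and the limit). Let $A=B=I$, $h_1\equiv1$ and $h_2\equiv-1$. Then $\Gamma$ is the diagonal of $\mathbb R^2$, and $\tau_n=1$ for $n\in\Omega$. Take $\gamma_n=1/(2n)$ and $(x_1,y_1)=(\frac12,-\frac12)$. Since

$$\frac1{n+1}+\frac n{n+1}\Big(\frac12-\frac1{2n}\Big)=\frac12,$$

the iterates stay at $(\frac12,-\frac12)\notin\Gamma$. Here $\xi_n/\kappa_{n+1}\to2$. Thus (C5) can neither be omitted nor be weakened to boundedness of the ratio.

For the same data, (3.9) forces $p^*=1$ and $q^*=-1$, so it has no solution in $\Gamma$. With $\gamma_n=\frac12$, Theorem 3.7 applies and the limit is $(0,0)$.

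**Example 4.2** (condition (C4)). Let $A=B=0$ and $h_2=0$. In each case below, $\Gamma=\{(0,0)\}$ and (C5) holds.

(i) Take $f_1=2I$, $f_2=I$, $\mu_1=\frac12$ and $h_1\equiv1$. Then $\lambda=2\min\{\mu_1,\mu_2\}<2\max\{\mu_1,\mu_2\}$. Let $\xi_n=1/(n+1)$ for odd $n$ and $\xi_n=2^{-n}$ for even $n$. The iteration is $x_{n+1}=\xi_n-(1-\xi_n)x_n$, so $e_n=(-1)^nx_n-1$ satisfies

$$|e_{n+1}|\le(1-\xi_n)|e_n|+2^{1-n}.$$

Hence $e_n\to0$, and $\{x_n\}$ diverges.

(ii) Keep $h_1$ and $\xi_n$ from (i), but take $f_l=0$, $\phi=2I$, $\varphi=I$ and $\eta_1=\frac12$. The same divergent sequence results, with $r_n=2\min\{\eta_1,\eta_2\}<2\max\{\eta_1,\eta_2\}$.

(iii) Take $\phi=\varphi=I$, $h_1=0$ and $x_1=1$, and let $r_n$ alternate between $\frac12$ and $9$. Then $0<\liminf r_n<2\eta$ and $(n+1)x_{n+1}=(1-r_n)\,nx_n$. Every two steps multiply $nx_n$ by $-4$, so $\{x_n\}$ is unbounded.

The last example explains why we use $E_n$.

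**Example 4.3** (long gradient steps). Let $\{e_m\}$ be the standard basis of $\ell^2$, and let $Le_m=m^{-1/2}e_m$. For $m\ge2$ and $\bar{\mathbf x}=e_m+e_1/m$, we have

$$\mathbf g=L^*L\bar{\mathbf x}=\frac{e_m+e_1}{m},\qquad\tau=m+1.$$

The step size $\gamma=m$ is at distance at least $1$ from both ends of $(0,\tau)$, and it gives $\mathbf s=-(1-1/m)e_1$. As $m\to\infty$,

$$\|\bar{\mathbf x}\|^2-\|\mathbf s\|^2=\frac2m\to0,\qquad\text{whereas}\qquad\|\bar{\mathbf x}-\mathbf s\|=\sqrt2 .$$

Such steps therefore do not form a strongly quasi-nonexpansive sequence. Moreover, $\bar{\mathbf x}\rightharpoonup0\in\ker L$, while $\mathbf s\to-e_1\notin\ker L$. So a small $\ell_n$ gives the split equality for weak limits of the points before the step, but not for those after it. This is why Lemma 3.6 uses $\ell_{n+1}$.
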